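# Improper learning & the price of private robustness in every $\ell_p$ norm

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed classifier is often expected to protect its training data and to withstand adversarial examples, and these goals are known to interfere (Song et al. 2019). For large-margin halfspaces in $\ell_2$, Ghazi et al. (2021) proved that meeting both requires more data than meeting either. Their lower bound for approximate differential privacy covers only *proper* learners, which must output a halfspace. This leaves open whether a non-linear classifier can lower the price, and what the price is in other norms.

We settle both questions. For every $p\in[1,\infty]$, we determine the proper and improper sample complexity of private, $\ell_p$-robust learning of halfspaces, up to logarithmic factors. Improper learning gives a polynomial saving exactly when $1<p<2$, and the optimal improper rate changes form at $p=4/3$. At that value, with margin $d^{-1/6}$ in dimension $d$, proper learners need $\tilde\Theta(d^{5/6})$ examples. An additive model needs only $\tilde\Theta(d^{2/3})$, as many as learning with neither privacy nor robustness.

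## 1 Introduction

Noise that is harmless on a test input can be useful to an adversary. A private learner hides its training set by perturbing its weights. A fixed input is nearly orthogonal to this perturbation, which is why large-margin halfspaces can be learned privately with no dependence on the dimension (Nguyen et al. 2020). An adversarial input, however, can be aligned with the perturbation. A learner that is also robust must therefore add less noise, and so needs more data.

This argument treats the classifier as linear. A non-linear classifier could confine its noise to regions that the adversary cannot afford to reach. Table 1 shows when this is possible.

| Norm | Proper learners | All learners |
|---|---|---|
| $p=1$ | $d$ | $d$ |
| $1<p\le 4/3$ | $\sqrt d\,\gamma^{-q/2}$ | $\gamma^{-q}+\sqrt d\,\gamma^{1-q/2}$ |
| $4/3\le p<2$ | $\sqrt d\,\gamma^{-q/2}$ | $\gamma^{-q}+\sqrt d\,\gamma^{-1}$ |
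| $2\le p<\infty$ | $\sqrt d\,\gamma^{-1}$ | $\sqrt d\,\gamma^{-1}$ |
| $p=\infty$ | $\gamma^{-2}$ | $\gamma^{-2}$ |

*Table 1: Inputs lie in the unit $\ell_p$ ball and have margin $\gamma$, perturbations have $\ell_p$ norm at most $0.9\gamma$, and $1/p+1/q=1$. An entry $E$ means that robust error $\alpha$ under $(\varepsilon,\delta)$-privacy takes $\tilde\Theta(\min\{d,E\}/(\alpha\varepsilon))$ examples.*

Our contributions are as follows:

1. For $1<p<2$, we give a proper and an improper learner, each optimal in its class up to logarithmic factors. Their sample complexities differ by a factor as large as $1/\gamma$.
2. We prove matching lower bounds for every $p$. In particular, improper learning saves at most logarithmic factors when $p\ge2$.
3. For $1<p\le2$, we find the improper sample complexity at every perturbation size up to $0.9\gamma$.

## 2 Background

The closest work is that of Ghazi et al. (2021), who study $p=2$. Take $\alpha,\varepsilon$ constant and $d\ge\gamma^{-2}$. Under pure privacy they show that $\Theta(d)$ examples are necessary and sufficient. Under approximate privacy they give a noisy batch perceptron that uses $\tilde O(\sqrt d/\gamma)$ examples, and a matching lower bound for proper learners. Their bound for improper learners is only $\Omega(\gamma^{-2})$. We borrow the form of their algorithm, and their device of placing independent hard instances on disjoint blocks of coordinates.

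Other norms have been studied in private convex optimization (Bassily et al. 2021; Asi et al. 2021). Applied to the hinge loss, these methods give $\tilde O(\sqrt d/\gamma)$ for $2\le p<\infty$, so we claim no novelty for that upper bound. For $p<2$ they give $\tilde O(d^{1/p}/\gamma)$, which both of our learners improve upon once $d\gg\gamma^{-q}$. Voitovych et al. (2025) prove a lower bound for optimization over the $\ell_q$ ball with the same exponent as our proper rate. It concerns algorithms that output a parameter vector, and our improper learner falls below it. The endpoints $p\in\{1,\infty\}$ follow from routine arguments.

Improper learning is known to help with robustness alone for some classes (Montasser et al. 2019). Schmidt et al. (2018) give a Bernoulli model in which thresholding the coordinates beats linear classifiers. Our separation is caused by privacy: without it, margin bounds give a proper robust learner with $\tilde O(\gamma^{-\max\{q,2\}}/\alpha)$ examples (Gurvits 1997).

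Several of our tools have precedents. Feldman et al. (2017) split $\ell_p$ vectors by the magnitude of their coordinates to estimate means from statistical queries. Jain and Thakurta (2014) exploit the small effect of Gaussian noise on inner products. Our lower bounds use the Gaussian mixture of Schmidt et al. (2018) and the fingerprinting method (Bun et al. 2014; Dwork et al. 2015; Cai et al. 2021). We extend that method to non-linear outputs through the classical solution of Stein's equation (Barbour 1990).

## 3 Privacy and robust generalization

Let $\mathbb B_p$ be the unit $\ell_p$ ball of $\mathbb R^d$. A distribution $\mathcal D$ on $\mathbb B_p\times\{\pm1\}$ has *margin* $\gamma$ if some $w^*\in\mathbb B_q$ satisfies $y\langle w^*,x\rangle\ge\gamma$ almost surely. We use the same term for samples, and write $z_i=y_ix_i$.

A classifier $f:\mathbb R^d\to\{\pm1\}$ is *$r$-robust* at $(x,y)$ if $f(x')=y$ whenever $\|x'-x\|_p\le r$. Its *robust error* is the probability under $\mathcal D$ that this fails. We assume that these events are measurable.

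An algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-private* if $P(\mathcal A(S)\in E)\le e^\varepsilon P(\mathcal A(S')\in E)+\delta$ for all events $E$ and all samples $S,S'$ that differ in one example.

**Definition 3.1.** A *learner* is an $(\varepsilon,\delta)$-private algorithm with the following property. Given $n$ independent examples from any distribution with margin $\gamma$, it returns a classifier whose robust error at radius $r$ is at most $\alpha$, with probability at least $0.99$. It is *proper* if it always returns a halfspace $\operatorname{sign}\langle w,\cdot\rangle$. The least possible $n$ is denoted $n^{\rm all}$, or $n^{\rm prop}$ for proper learners.

Throughout, we assume

$$d\ge2,\quad 0<\gamma\le\gamma_0(p),\quad 0<r\le0.9\gamma,\quad 0<\alpha\le0.01,\quad 0<\varepsilon\le1,\quad 0<\delta\le\varepsilon/\sqrt d,$$

where $\gamma_0(p)\le1/4$ is a small constant. Constants may depend on $p$. A tilde hides a power, which may also depend on $p$, of $\log(d/(\alpha\gamma\varepsilon\delta))$. In statements about a fixed sample it also hides a power of $\log n$. We set

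$$K=\gamma^{-\max\{q,2\}},$$

with $K=\infty$ when $p=1$. Our hard distributions are supported in $\frac12\mathbb B_p$, so the results are unchanged if perturbed inputs must stay in $\mathbb B_p$, as in Ghazi et al. (2021).

A private model cannot have a much larger loss on test data than on training data. Indeed, exchanging a random training example with a test example gives the standard bound

$$\mathbb E[\text{robust error}]\le e^\varepsilon\,\mathbb E[\text{robust training error}]+\delta. \tag{1}$$

Say that an algorithm *loses $m$ points* if, on every sample with margin $\gamma$, its output fails to be $r$-robust on at most $m$ training examples in expectation. We run all of our algorithms with $\delta$ replaced by $\min\{\delta,1/n\}$. By (1) and Markov's inequality, a private algorithm that loses $\tilde O(E/\varepsilon)$ points, where $E\ge1$, is then a learner for some $n=\tilde O(E/(\alpha\varepsilon))$.

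## 4 Improper learning helps exactly when $1<p<2$

We first construct the learners, then give the lower bounds, and end by comparing the two. All proofs are in Appendix A.

Let $1<p\le2$, $J=\lceil(\log_2d)/p\rceil$, $L=J+1$ and $t_j=2^{-j}$, so that $1/4<d\,t_J^p\le1$. Partition $[0,\infty)$ into $L$ *layers*:

$$I_0=(t_1,\infty),\qquad I_j=(t_{j+1},t_j]\quad(0<j<J),\qquad I_J=[0,t_J].$$

The odd functions $c_j(u)=\int_0^u\mathbf 1\{|v|\in I_j\}\,dv$ sum to $u$. Applying them coordinatewise, define

$$\phi_j(x)=t_j^{p/2-1}c_j(x),\qquad F_V(x)=\sum_{j=0}^J\langle V_j,\phi_j(x)\rangle,\qquad V=(V_0,\dots,V_J)\in(\mathbb R^d)^L.$$

Thus $F_V$ is an odd additive model with one slope for each coordinate and layer. Let $\mathcal C_\kappa$ be the set of $V$ for which some *witness* $w\in\mathbb B_q$ satisfies

$$\|V_j-t_j^{1-p/2}w\|_\infty\le\kappa\,t_j^{p/2}\qquad\text{for all }j.$$

This set is convex and compact, and contains $0$. Finally, put

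$$\kappa_0=\gamma/500,\qquad R_j^2=\min\{\kappa_0^{-q},\,d\,t_j^p\}^{1-2/q},\qquad R^2=\sum_jR_j^2.$$

**Proposition 1.** *Let $1<p\le2$.*

1. *If $x\in\mathbb B_p$, then $\|\phi_j(x)\|_2\le1$ for all $j$.*
2. *If $V\in\mathcal C_\kappa$ has witness $w$, then $F_V-\langle w,\cdot\rangle$ vanishes at $0$ and is $5\kappa$-Lipschitz in $\ell_p$ on $2\mathbb B_p$.*
3. *Every $w^*\in\mathbb B_q$ is a witness for some $V^*\in\mathcal C_{\kappa_0}$ with $\|V_j^*\|_2\le R_j$ for all $j$.*

Parts 1 and 3 turn an $\ell_p$ problem into a Euclidean one. Part 2 is the source of the separation. To replace $F_V$ by its witness we need $\kappa$ of order $\gamma$. To make $F_V$ itself robust we need only $\kappa$ of order $\gamma/r$, which leaves much more room for noise.

The improper learner uses this room. Given an integer $m\ge1$, set

$$\kappa=\frac{\gamma}{200r},\quad \Delta=0.03\gamma,\quad h_j=\frac{\Delta R_j^2}{R^2},\quad T=\Big\lfloor\frac{LR^2}{\Delta^2}\Big\rfloor+1,\quad \sigma=\frac{C\sqrt{LT\log(1/\delta)}}{\varepsilon m},$$

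where $C$ is a large constant. Let $\|V\|_h^2=\sum_j\|V_j\|_2^2/h_j$. Starting from $V^0=0$, repeat for $t=0,\dots,T-1$:

1. Find $S_t=\{i:F_{V^t}(z_i)<0.95\gamma\}$, and let $G_j^t=\sum_{i\in S_t}\phi_j(z_i)/\max\{m,|S_t|\}$.
2. Draw independent $\zeta_j^t\sim\mathcal N(0,\sigma^2I_d)$.
3. Let $V^{t+1}$ be the $\|\cdot\|_h$-projection of $\big(V_j^t+h_j(G_j^t+\zeta_j^t)\big)_j$ onto $\mathcal C_\kappa$.

Then select $t<T$ by the exponential mechanism with loss $|S_t|$ and budget $\varepsilon/2$, and output $\operatorname{sign}F_{V^t}$.

**Proposition 2.** *Let $1<p\le2$. This algorithm is $(\varepsilon,\delta)$-private, and for a suitable $m$ the number of points it loses is*

$$\tilde O\Big(\big(\gamma^{-q}+r\sqrt d\,\gamma^{-\max\{2,q/2\}}\big)/\varepsilon\Big).$$

The proof compares the iterates with a copy of $V^*$ that receives the same noise. The noise then cancels exactly from the perceptron potential, even when its norm far exceeds that of $V^*$. Next, we turn to proper learners.

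**Proposition 3.** *There are private algorithms that output a halfspace and lose:*

1. *$\tilde O(d/\varepsilon)$ points, for $1\le p\le\infty$;*
2. *$\tilde O(\gamma^{-2}/\varepsilon)$ points, for $p=\infty$;*
3. *$\tilde O(\sqrt{dK}/\varepsilon)$ points, for $1<p<\infty$.*

Our first lower bound is a standard one that makes no use of robustness.

**Proposition 4.** *For every $p\in[1,\infty]$, we have $n^{\rm all}=\Omega(\min\{d,K\}/(\alpha\varepsilon))$.*

To go further, we must bound what an arbitrary private classifier knows about the distribution. Fingerprinting usually does this for an estimated vector. The following version applies to an estimated function.

**Proposition 5.** *Let $D\le d$ and $a>0$. Let $\theta,\xi_1,\dots,\xi_N$ be independent $\mathcal N(0,I_D)$ vectors, and put $X_i=a\theta+\xi_i$. Suppose an $(\varepsilon,\delta)$-private algorithm maps $X_1,\dots,X_N$ to an odd function $\psi:\mathbb R^D\to\mathbb R$ that is $1$-Lipschitz in $\ell_2$. Then $\mathbb E\,\psi(\theta)\le3a\varepsilon N$.*

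We apply this to $k$ Gaussian mixtures on disjoint blocks of coordinates.

**Proposition 6.** *Let $1<p<\infty$, $s=\max\{q,2p\}$ and $M=\sqrt s+1$. For an integer $k\ge1$, put*

$$D=\lfloor(d-1)/k\rfloor,\qquad a=32M^2\gamma k^{1/q}.$$

*Suppose that $a\le1$ and $a^2D\ge C_p\log^{s/2}(2d/\varepsilon)$, for a sufficiently large $C_p$. Then every learner satisfies*

$$n\ge\frac{\rho\,k\sqrt D}{1000\,a\,\alpha\varepsilon},\qquad \rho=\begin{cases}\bar r/a,&p\le2,\\(\bar r/a)^p,&p>2,\end{cases}$$

*with $\bar r=r$. For proper learners, the bound also holds with $\bar r=\frac r2(k/10)^{1/q}$.*

A halfspace must divide its $\ell_q$ norm among the blocks. Within a typical block, it is therefore forced to be robust at a much larger radius than was asked of it. An improper classifier has no such constraint. Optimizing over $k$ gives our main result.

**Proposition 7.**

1. *For every $p\in[1,\infty]$ and $r\in[0.1\gamma,0.9\gamma]$, the sample complexities $n^{\rm prop}$ and $n^{\rm all}$ are as stated in Table 1.*
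2. *For $1<p\le2$ and every $r\in(0,0.9\gamma]$,*

$$n^{\rm all}=\tilde\Theta\left(\frac{\min\big\{d,\ \gamma^{-q}+r\sqrt d\,\gamma^{-\max\{2,q/2\}}\big\}}{\alpha\varepsilon}\right).$$

Thus, for $1<p<2$ and $r=0.9\gamma$, a proper learner needs more than the baseline of Proposition 4 as soon as $d\gg\gamma^{-q}$. An improper learner stays at that baseline, up to logarithmic factors, until $d$ reaches $\gamma^{-\min\{2q-2,\,q+2\}}$. The change at $p=4/3$ reflects a change in the hardest instance. Above it, this is one mixture with a weak signal. Below it, it is about $K$ mixtures with strong signals.

## 5 Conclusion

Our analysis has limitations. It assumes separable data, and it is tight only up to logarithmic factors and constants that depend on $p$. We have not treated radii that approach the margin. For $r\ll\gamma$, the proper rate when $1<p<2$ and both rates when $2<p<\infty$ remain to be found.

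At radii proportional to the margin, the rates are now known in every $\ell_p$ norm. For $p=\infty$, a private model can be made robust at almost no extra cost. For $2\le p<\infty$, every learner pays a price that grows as $\sqrt d$. For $1<p<2$, part of the price comes from insisting on a linear model, and an additive model removes that part.

## A Deferred proofs: Improper learning helps exactly when $1<p<2$

We use three published results.

- **Gaussian composition** (Bun and Steinke 2016). Let $\varepsilon\le1$ and $\delta\le1/2$. Answering $T$ adaptive queries of $\ell_2$ sensitivity $S$, with Gaussian noise of standard deviation $CS\sqrt{T\log(1/\delta)}/\varepsilon$ per coordinate, is $(\varepsilon/2,\delta)$-private. Here $C$ is an absolute constant.
- **Exponential mechanism** (McSherry and Talwar 2007). Given $N$ candidates and a loss of sensitivity one, an $(\varepsilon,0)$-private algorithm selects a candidate whose expected loss is within $O(\log(2N)/\varepsilon)$ of the minimum.
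- **Stochastic mirror descent** (Bubeck 2015, Theorem 6.1). Let $2\le u<\infty$ have conjugate exponent $u'$. Consider a convex function on a compact convex subset of the $\ell_{u'}$ ball of radius $R$. Given $T$ unbiased subgradient estimates with $\mathbb E\|g\|_u^2\le G^2$, mirror descent with mirror map $\frac12\|\cdot\|_{u'}^2$ has expected error $O_u(RG/\sqrt T)$.

### Proof of Proposition 1

*Proof of (1).* For $|u|\le1$ we have $|c_j(u)|\le\min\{|u|,t_j\}$, so $c_j(u)^2\le t_j^{2-p}|u|^p$. Summing over coordinates gives $\|\phi_j(x)\|_2^2\le\|x\|_p^p\le1$.

*Proof of (2).* Write $F_V(x)-\langle w,x\rangle=\sum_lg_l(x_l)$, where

$$g_l(u)=\sum_j\big(t_j^{p/2-1}V_{jl}-w_l\big)c_j(u).$$

Each $g_l$ is continuous and piecewise linear, with $g_l(0)=0$. Where $|u|\in I_j$, its slope has absolute value at most

$$\kappa t_j^{p-1}\le\kappa\max\{2|u|,t_J\}^{p-1}.$$

At any $x\in2\mathbb B_p$, the vector of these bounds has $\ell_q$ norm at most

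$$\kappa\big(2^p\|x\|_p^p+d\,t_J^p\big)^{1/q}\le17^{1/q}\kappa\le5\kappa,$$

since $(p-1)q=p$ and $q\ge2$. Integrating along a segment and applying Hölder's inequality proves the claim.

*Proof of (3).* Put $\tau_j=\kappa_0t_j^{p-1}$ and $V_{jl}^*=t_j^{1-p/2}w_l^*\,\mathbf 1\{|w_l^*|>\tau_j\}$. Each discarded entry has size at most $t_j^{1-p/2}\tau_j=\kappa_0t_j^{p/2}$, so $w^*$ is a witness. Since $q\ge2$ and $\|w^*\|_q\le1$,

$$\|V_j^*\|_2^2\le t_j^{2-p}\min\{\tau_j^{2-q},\,d^{1-2/q}\}=R_j^2.$$

The equality uses $(p-1)(2-q)=p-2$ and $p(1-2/q)=2-p$. ∎

### Proof of Proposition 2

*Privacy.* Fix $V^t$ and replace one example. If the old and new examples are both in $S_t$, or both outside it, then $G_j^t$ moves by at most $2/m$. Otherwise one vector of norm at most one joins a set of $N$ such vectors. If $N<m$, the change is at most $1/m$. If $N\ge m$, both values are averages, and the change is at most $2/(N+1)$. So $G^t$ has sensitivity at most $2\sqrt L/m$. Gaussian composition and the exponential mechanism together give $(\varepsilon,\delta)$-privacy.

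*A moving comparator.* Fix a sample with margin $\gamma$, and take $V^*$ from Proposition 1(3). By Proposition 1(2), $F_{V^*}(z_i)\ge\gamma-5\kappa_0=0.99\gamma$ for all $i$. Define

$$U_j^t=V_j^*+h_j\sum_{t'<t}\zeta_j^{t'},\qquad 0\le t\le T.$$

Since $R\ge1$, we have $T\le2LR^2/\Delta^2$. For each $t$, the coordinates of $U^t-V^*$ are independent centered Gaussians. Those in layer $j$ have standard deviation at most

$$\nu_j=h_j\sigma\sqrt T=O\left(\frac{L^{3/2}R_j^2\sqrt{\log(1/\delta)}}{\gamma\varepsilon m}\right).$$

Hence $F_{U^t}(z_i)-F_{V^*}(z_i)$ is a centered Gaussian with standard deviation at most $\sqrt L\max_j\nu_j$.

Let $\lambda=\sqrt{2\log(2nT(dL+n))}$, and choose the least $m$ such that

$$\lambda\nu_j\le\tfrac12\kappa t_j^{p/2}\quad\text{and}\quad\lambda\sqrt L\,\nu_j\le0.01\gamma\qquad\text{for all }j. \tag{2}$$

This choice does not depend on the data. Note that $\kappa\ge1/180\ge2\kappa_0$. By a union bound over $T(dL+n)$ Gaussians, with probability at least $1-1/n$,

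$$U^t\in\mathcal C_\kappa\quad\text{and}\quad F_{U^t}(z_i)\ge0.98\gamma\qquad\text{for all }t\le T\text{ and all }i. \tag{3}$$

*Progress.* Assume (3), and suppose that $|S_t|\ge m$. Then $G^t$ is the average of the features over $S_t$, so

$$\sum_j\langle U_j^t-V_j^t,G_j^t\rangle\ge0.98\gamma-0.95\gamma=\Delta.$$

Projection onto $\mathcal C_\kappa$ cannot increase the distance to $U^{t+1}\in\mathcal C_\kappa$. The noise $\zeta^t$ is added to both sequences and cancels. Therefore

$$\begin{aligned}\|V^{t+1}-U^{t+1}\|_h^2&\le\sum_jh_j^{-1}\|V_j^t-U_j^t+h_jG_j^t\|_2^2\\&\le\|V^t-U^t\|_h^2-2\Delta+\sum_jh_j\\&=\|V^t-U^t\|_h^2-\Delta.\end{aligned}$$

Initially, $\|V^0-U^0\|_h^2\le\sum_jR_j^2/h_j=LR^2/\Delta<T\Delta$. So $|S_t|<m$ for some $t<T$. Allowing for the failure of (3), the selected iterate satisfies

$$\mathbb E|S_t|\le m+1+O(\log(2T)/\varepsilon).$$

*Robustness.* The function $F_{V^t}$ is odd and $(1+5\kappa)$-Lipschitz on $2\mathbb B_p$. If $i\notin S_t$ and $\|x'-x_i\|_p\le r$, then

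$$y_iF_{V^t}(x')\ge0.95\gamma-r-\gamma/40>0.$$

*The size of $m$.* By (2),

$$m=\tilde O\left(\frac1{\gamma\varepsilon}\max_j\Big\{\frac{R_j^2}{\gamma}+\frac r\gamma\cdot\frac{R_j^2}{t_j^{p/2}}\Big\}\right).$$

First, $R_j^2\le\kappa_0^{2-q}=O(\gamma^{2-q})$. Second, let $u_j=\min\{\kappa_0^{-q},d\,t_j^p\}$, which lies in $[1/4,\kappa_0^{-q}]$. Since $t_j^{p/2}\ge\sqrt{u_j/d}$,

$$R_j^2/t_j^{p/2}\le\sqrt d\,u_j^{1/2-2/q}=O\big(\sqrt d\,\max\{1,\gamma^{2-q/2}\}\big).$$

Substituting these two bounds proves the proposition. ∎

### Proof of Proposition 3

If $w\in\mathbb B_q$ and $\langle w,z_i\rangle>0.9\gamma$, then the halfspace $w$ is $r$-robust at example $i$. For (1) and (2), we apply the exponential mechanism to the number of examples that violate this inequality. It suffices to give a fixed candidate set in $\mathbb B_q$ that always contains a vector with no violations.

*Proof of (1).* Use a $(\gamma/20)$-net of $\mathbb B_q$ in $\ell_q$, of size at most $(60/\gamma)^d$.

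*Proof of (2).* Here $w^*\in\mathbb B_1$ is the mean of a random vector in $\{0,\pm e_1,\dots,\pm e_d\}$. By Hoeffding's inequality and a union bound, some average of $N=O(\gamma^{-2}\log(2n))$ such vectors has inner product at least $0.95\gamma$ with every $z_i$. There are at most $(2d+1)^N$ averages.

*Proof of (3).* We first recall the analysis of private mirror descent. Let $2\le u<\infty$, and suppose that example $i$ determines a vector $v_i\in\mathbb R^N$ with $\|v_i\|_u\le A$. Consider the hinge loss

$$H(W)=\frac1n\sum_i(b-\langle W,v_i\rangle)_+$$

on a fixed compact convex subset of the $\ell_{u'}$ ball of radius $R'$. Its subgradient has $\ell_2$ sensitivity at most $2AN^{1/2-1/u}/n$. After adding the noise required by Gaussian composition for $T$ steps,

$$\mathbb E\|g\|_u^2=O\big(A^2+A^2NT\log(1/\delta)/(\varepsilon n)^2\big).$$

Taking $T=n^2$, mirror descent privately returns $W$ with

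$$\mathbb E H(W)-\min H=O\big(AR'\sqrt{N\log(1/\delta)}/(\varepsilon n)\big). \tag{4}$$

For $p\ge2$, take $u=p$, $v_i=z_i$, $b=\gamma$ and the domain $\mathbb B_q$. Then $\min H=0$, and each violation has hinge loss at least $0.1\gamma$. By (4), we lose $\tilde O(\sqrt d/(\gamma\varepsilon))$ points.

For $p<2$, take $u=2$, $v_i=(\phi_j(z_i))_j$, $b=0.99\gamma$ and the domain $\mathcal C_{\kappa_0}\cap\{\|V\|_2\le R\}$. Here $N=dL$, $A=\sqrt L$ and $R'=R=O(\sqrt L\,\gamma^{1-q/2})$. By Proposition 1, $V^*$ is feasible and $H(V^*)=0$.

Output a witness $w$ of the returned $V$, chosen as a function of $V$ alone. If $\langle w,z_i\rangle\le0.9\gamma$, then $F_V(z_i)\le0.91\gamma$, so example $i$ has hinge loss at least $0.08\gamma$. By (4), we lose $\tilde O(\sqrt d\,\gamma^{-q/2}/\varepsilon)$ points. ∎

### Proof of Proposition 4

Reserve one coordinate, with basis vector $e_0$, and call $(e_0/2,+1)$ the *dummy* example. In the other coordinates, there are $k=\Omega(\min\{d,K\})$ points $v_1,\dots,v_k\in\mathbb B_p$ for which every labeling $\tau\in\{\pm1\}^k$ is realized with margin $4\gamma$ by some $w\in\mathbb B_q$:

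- For $p\le2$, take $k=\min\{d-1,\lfloor(4\gamma)^{-q}\rfloor\}$, or $k=d-1$ if $p=1$. Let $v_j=e_j$ and $w=k^{-1/q}\tau$.
- For $p>2$, let $k$ be the largest power of two not exceeding $\min\{d-1,(4\gamma)^{-2}\}$, and let $H_1,\dots,H_k$ be the rows of a Hadamard matrix. Take $v_j=k^{-1/p}H_j$ and $w=k^{-1/2-1/q}\sum_j\tau_jH_j$. Then $\|w\|_q\le k^{1/q-1/2}\|w\|_2=1$ and $\tau_j\langle w,v_j\rangle=k^{-1/2}$.

Draw $\tau$ uniformly. Give each $(v_j/2,\tau_j)$ probability $100\alpha/k$, and give the remaining mass to the dummy. The vector $(e_0+w)/2$ certifies margin $\gamma$. A learner therefore mislabels an expected fraction of at most $0.02$ of the $k$ points.

Replacing one example changes the output law by at most $\varepsilon+\delta\le2\varepsilon$ in total variation. Flipping $\tau_j$ replaces $100\alpha n/k$ examples in expectation. So each point is mislabeled with probability at least $\frac12(1-200\alpha\varepsilon n/k)$. It follows that $n=\Omega(k/(\alpha\varepsilon))$. ∎

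### Proof of Proposition 5

Let $Z\sim\mathcal N(0,I_D)$ and $P_t\psi(x)=\mathbb E_Z\,\psi(e^{-t}x+\sqrt{1-e^{-2t}}Z)$. As $\psi$ is $1$-Lipschitz,

$$\|\nabla P_t\psi\|_2\le e^{-t},\qquad\|\nabla^2P_t\psi\|_{\rm op}\le e^{-2t}/\sqrt{1-e^{-2t}}.$$

Hence $v_\psi=\int_0^\infty\nabla P_t\psi\,dt$ satisfies $\|v_\psi\|_2\le1$ and has a bounded continuous derivative. Integrate the identity $\partial_tP_t\psi=\operatorname{div}\nabla P_t\psi-\langle x,\nabla P_t\psi\rangle$ over $t$. Since $\psi$ is odd, $\mathbb E_Z\psi(Z)=0$, and we obtain

$$\psi(x)=\langle x,v_\psi(x)\rangle-\operatorname{div}v_\psi(x).$$

Given $X_1,\dots,X_N$ and $\psi$, the vector $\theta$ is Gaussian, and its log-density has gradient $-\theta+a\sum_i(X_i-a\theta)$. Integration by parts under this conditional law gives

$$\mathbb E\,\psi(\theta)=a\sum_i\mathbb E\,Y_i,\qquad Y_i=\langle v_\psi(\theta),\xi_i\rangle. \tag{5}$$

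Fix $i$. Let $\psi'$ be the output when $\xi_i$ is replaced by an independent copy, and let $Y_i'=\langle v_{\psi'}(\theta),\xi_i\rangle$. Given $(\theta,\psi')$, this is a centered Gaussian with variance at most one. Its positive and negative parts therefore have equal means, each at most $1/\sqrt{2\pi}$.

Now condition on $\theta$ and on both samples. Both $|Y_i|$ and $|Y_i'|$ are at most $\|\xi_i\|_2$. Apply privacy to the positive and negative parts, and then average:

$$\mathbb E(Y_i)_+\le e^\varepsilon\,\mathbb E(Y_i')_++\delta\sqrt D,\qquad\mathbb E(Y_i)_-\ge e^{-\varepsilon}\,\mathbb E(Y_i')_--\delta\sqrt D.$$

Thus $\mathbb EY_i\le(e^\varepsilon-e^{-\varepsilon})/\sqrt{2\pi}+2\delta\sqrt D\le3\varepsilon$. Substituting into (5) completes the proof. ∎

### Proof of Proposition 6

Since $\rho\le1$ and $a\sqrt D\ge1$, the claimed bound is at most $d/(\alpha\varepsilon)$. So we may assume $\alpha n\le d/\varepsilon$. For $v\in\mathbb R^D$, write $|v|_u=D^{-1/u}\|v\|_u$, which is nondecreasing in $u$.

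*Step 1: the distribution.* Reserve the dummy coordinate as in Proposition 4, and form $k$ disjoint blocks of $D$ coordinates. Draw independent $\theta_1,\dots,\theta_k\sim\mathcal N(0,I_D)$, and define

$$z(\theta,\xi)=\frac{a\theta+\xi}{4MD^{1/p}}.$$

A draw from $\mathcal Q$ is the dummy with probability $1-100\alpha$. Otherwise, choose a block $b$ and a label $y$ uniformly, draw $\xi\sim\mathcal N(0,I_D)$, and return $(y\,z(\theta_b,\xi),y)$, placed in block $b$.

Define the set of typical parameters

$$\mathcal T=\{\theta:|\theta|_s<M,\ |\theta|_2^2>1/2\}.$$

Call $\xi$ *regular* for $\theta$ if $|\xi|_s<M$ and $\langle\theta,\xi\rangle\ge-aD/4$. For a standard Gaussian $Z$ and $\theta\in\mathcal T$, Gaussian concentration gives

$$P(|Z|_s\ge M)\le e^{-D^{2/s}/2},\qquad P(|Z|_2^2\le\tfrac12)\le e^{-D/16},\qquad P\big(\langle\theta,Z\rangle<-\tfrac{aD}4\big)\le e^{-a^2D/(32M^2)}.$$

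Let $\beta=10^{-6}\varepsilon/d$. For large $C_p$, we have $P(\theta_b\notin\mathcal T)\le\beta$, and $\xi$ is irregular for a given $\theta\in\mathcal T$ with probability at most $\beta$.

Obtain $\mathcal D$ from $\mathcal Q$ by replacing irregular draws with the dummy. Suppose that every $\theta_b$ lies in $\mathcal T$. Then $\mathcal D$ is supported in $\frac12\mathbb B_p$. Let $w^*$ equal $1/2$ in the dummy coordinate and $\theta_b/(2M(kD)^{1/q})$ in block $b$. Then $w^*\in\mathbb B_q$, the dummy has margin $1/4$, and each regular draw has margin at least

$$\frac{aD/2-aD/4}{8M^2Dk^{1/q}}=\gamma.$$

*Step 2: most blocks are learned.* Run the learner on $\mathcal Q^n$, and call its output $f$. Any input outside $\mathbb B_p$ is first replaced by $0$, which preserves privacy. When every $\theta_b$ is typical, samples from $\mathcal Q^n$ and $\mathcal D^n$ can be coupled to agree except with probability $100\alpha n\beta\le10^{-4}$. So with probability at least $0.98$, every $\theta_b$ lies in $\mathcal T$ and $f$ has robust error at most $\alpha$ on $\mathcal D$.

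On this event, the robust errors of $f$ on the $k$ Gaussian mixtures average at most $0.01+\beta\le0.02$. At least a $0.92$ fraction of the blocks then have error below $1/4$.

For each $b$, let $A_b(f)$ be the set of $\theta\in\mathcal T$ for which the restriction of $f$ to block $b$ has robust error below $1/4$, at radius $\bar r$, on the mixture $(y\,z(\theta,\xi),y)$. This is an open set determined by $f$ alone. We claim that

$$\frac1k\sum_bP\big(\theta_b\in A_b(f)\big)\ge0.8. \tag{6}$$

For $\bar r=r$, this has just been shown. Now let $f$ be a halfspace $w$ and $\bar r=\frac r2(k/10)^{1/q}$. On the event above, $w\ne0$, so we may normalize $\|w\|_q=1$. At least a $0.9$ fraction of its blocks $w_b$ satisfy $\|w_b\|_q^q\le10/k$. In such a block, a perturbation of norm $\bar r$ changes $\langle w,x\rangle$ by at most $r/2$. Robustness at radius $r$ implies $y\langle w,x\rangle\ge r$, and hence robustness at radius $\bar r$ within the block. As $0.98\cdot0.82>0.8$, (6) follows.

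*Step 3: robustness forces separation.* Let $\theta,\theta'\in A_b(f)$. Each of the following events has probability greater than $1/2$ over $\xi$:

- the restriction of $f$ is $\bar r$-robust at $(z(\theta,\xi),+1)$;
- the restriction of $f$ is $\bar r$-robust at $(-z(\theta',-\xi),-1)$.

So some $\xi$ satisfies both. The two points are then more than $2\bar r$ apart, since otherwise their midpoint would receive both labels. Their difference is $a(\theta+\theta')/(4MD^{1/p})$. Writing $v=\theta+\theta'$, we get

$$|v|_p>8M\bar r/a.$$

If $p\le2$, then $|v|_2\ge|v|_p\ge\rho$. If $p>2$, the Cauchy–Schwarz inequality gives

$$|v|_p^p\le|v|_2\,|v|_{2p-2}^{p-1}\le(2M)^{p-1}|v|_2,$$

and again $|v|_2\ge\rho$. Thus $A_b(f)$ and $-A_b(f)$ are at Euclidean distance at least $\omega=\rho\sqrt D$.

*Step 4: fingerprinting.* With $\operatorname{dist}$ denoting Euclidean distance, define

$$\psi_b(\theta)=\tfrac12\big(\omega-\operatorname{dist}(\theta,A_b(f))\big)_+-\tfrac12\big(\omega-\operatorname{dist}(-\theta,A_b(f))\big)_+,$$

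and let $\psi_b=0$ if $A_b(f)$ is empty. This function is odd, $1$-Lipschitz and bounded in absolute value by $\omega/2$. By Step 3, it equals $\omega/2$ on $A_b(f)$. So (6) gives

$$\frac1k\sum_b\mathbb E\,\psi_b(\theta_b)\ge(0.8-0.2)\frac\omega2=0.3\,\omega.$$

Fix $b$. Condition on the block and label of every example, and on all parameters and noise outside block $b$. Then $\psi_b$ is an $(\varepsilon,\delta)$-private function of the $N_b$ vectors $a\theta_b+\xi_i$ drawn in block $b$. By Proposition 5,

$$\mathbb E\,\psi_b(\theta_b)\le3a\varepsilon\,\mathbb EN_b=300\,a\alpha\varepsilon n/k.$$

Comparing the last two displays gives $n\ge\rho k\sqrt D/(1000\,a\alpha\varepsilon)$. ∎

### Proof of Proposition 7

The upper bounds follow from Propositions 2 and 3, together with (1). For $p\in\{1,\infty\}$, Proposition 4 matches them. Now let $1<p<\infty$, and take $\gamma_0(p)\le1/(32M^2)$. We apply Proposition 6 twice.

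*One block.* With $k=1$, we have $a=\Theta(\gamma)$ and $D=\Theta(d)$. If the condition on $a^2D$ holds, then

$$\alpha\varepsilon\,n^{\rm all}=\begin{cases}\Omega(r\sqrt d/\gamma^2),&p\le2,\\\Omega(\sqrt d/\gamma),&p>2\text{ and }r\ge0.1\gamma.\end{cases}$$

If it fails, then $d=\tilde O(\gamma^{-2})$, and both $r\sqrt d/\gamma^2$ and $\sqrt d/\gamma$ are $\tilde O(K)$.

*Many blocks.* For $p\le2$, take $k=\lfloor(32M^2\gamma)^{-q}\rfloor=\Theta(K)$, so that $1/2\le a\le1$. If the condition on $a^2D$ holds, then $k\sqrt D=\Theta(\sqrt{dK})$, and

$$\alpha\varepsilon\,n^{\rm all}=\Omega\big(r\sqrt{dK}\big),\qquad\alpha\varepsilon\,n^{\rm prop}=\Omega\big((r/\gamma)\sqrt{dK}\big).$$

If it fails, then $d=\tilde O(K)$, and both $r\sqrt{dK}$ and $(r/\gamma)\sqrt{dK}$ are $\tilde O(K)$.

Whenever the condition fails, Proposition 4 therefore supplies the same bound, capped at $d$, up to logarithmic factors. For $p\le2$, taking the largest of these bounds and that of Proposition 4 gives

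$$\alpha\varepsilon\,n^{\rm all}=\tilde\Omega\Big(\min\big\{d,\ K+r\sqrt d\,\gamma^{-2}+r\sqrt{dK}\big\}\Big).$$

Since $K=\gamma^{-q}$, this proves part 2, and with it the improper entries of Table 1 for $1<p\le2$. For $r\ge0.1\gamma$, the many-block bound gives the proper entries for $1<p\le2$. The one-block bound gives both entries for $2<p<\infty$, because $n^{\rm prop}\ge n^{\rm all}$. ∎
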